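# Counting Without a BOS Token: Softmax Attention Between Logarithmic and Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

With a beginning-of-sequence (BOS) token, one softmax attention block can count tokens in constant embedding dimension, for every alphabet size $T$ and sequence length $L$. We ask how much dimension it costs to remove this token. Behrens, Biggio and Zdeborová state that logarithmic dimension and $T$ hidden neurons suffice at every length. We disprove this statement. For arbitrary real weights, a block with $p$ hidden neurons needs dimension $(\log\min\{T,L/p\})^{2-o(1)}$. Polynomial dimension is nevertheless unnecessary: dimension and width $\exp(O(\sqrt{\log T}))$ suffice at every length. Both bounds come from one mechanism, *reciprocal counting*, in which the values cancel the attention weights. For circuits with non-negative embeddings and read-outs, we show that the optimal dimension is $\exp((\log T)^{1/2+o(1)})$.

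## 1 Introduction

Softmax attention computes averages, and the average of identical tokens does not depend on how many there are. A transformer that counts therefore needs a reference of known size. A BOS token is such a reference, because it occurs exactly once (Weiss et al., 2021).

Behrens et al. (2025) examine this on the histogram task, where each position must report how often its token occurs. With a BOS token, their one-layer softmax model solves the task in dimension $d=4$ with one hidden neuron. Without it, they give a solution with $d=T$ and one neuron per token. Their Proposition 4.5 further states that a sharp softmax lowers this dimension to $\lceil\log_2(T+1)\rceil+2$, independently of $L$.

In this work, we ask what can take the place of the BOS token, and at what cost in dimension. The remaining quantity of known size is the sequence length. To use it, the model must count all other tokens equally, although attention weights them unequally. This leads to a matrix that has low rank and whose entrywise logarithm also has low rank. We make three contributions:

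- We construct exact solutions whose dimension and width are both $\exp(O(\sqrt{\log T}))$, at every length.
- We prove that every exact solution has dimension at least $(\log\min\{T,L/p\})^{2-o(1)}$. This refutes the logarithmic bound above, and it separates the models with and without a BOS token even at infinite precision.
- We show that our construction method is nearly optimal among cancellation-free circuits.

## 2 Background and Notation

**Architecture.** We use the model `dot+sftm` of Behrens et al. (2025). It has one attention head, a residual connection and a feed-forward layer, and no positional embeddings. Each of the $T\ge2$ tokens has an embedding $e_x\in\mathbb R^d$. The output at a position depends only on its token $x$ and on the histogram $n=(n_y)_y$ of the sequence, where $\sum_y n_y=L$ and $n_x\ge1$.

**Token Mixing.** The scores and the unnormalized attention weights are
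$$S_{xy}=e_x^\top W_QW_K^\top e_y/\sqrt d,\qquad K_{xy}=\exp(S_{xy}).$$
The $T\times T$ matrix $S$ has rank at most $d$. The mixed token is
$$z=e_x+\frac1Z\sum_y n_yK_{xy}e_y,\qquad Z=\sum_y n_yK_{xy}.$$

**Feature Transformation.** The $L$ logits are $f(z)=\mathrm{ReLU}(zW_1+b_1)W_2+b_2$, with $p\ge1$ hidden neurons.

## 3 Problem Setup

**Task.** A model *solves the histogram task* for $(T,L)$ if $f_{n_x}(z)$ is the unique largest logit for every $x$ and $n$. A fixed priority order for ties can be absorbed into $b_2$.

**Models.** Weights are arbitrary real numbers and may depend on $T$ and $L$. All constants, including those in asymptotic notation, are absolute unless stated otherwise.

## 4 Dimension Regimes in Counting

### 4.1 $d=T^{o(1)}$: Values can cancel the attention weights

Suppose each token $x$ has a read-out direction $w_x$ with $\langle w_x,e_y\rangle=1/K_{xy}$ for all $y$. Every position then contributes the same amount along $w_x$:
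$$\langle w_x,z-e_x\rangle=\frac1Z\sum_y n_y=\frac LZ. \tag{1}$$
If $K_{xx}=1$ and the other weights are small, $Z$ rounds to the count. We call this *reciprocal counting*.

**Proposition 1 (Reciprocal counting).** *Let $q\ge2$ and $m\ge1$ be integers with $q^m\ge T$. For every $L$, `dot+sftm` solves the histogram task with*

- *(a) $d=mq+3^m$ and $p=T$;*
- *(b) $d=mq+(\tau+1)3^m$ and $p=2\tau3^m$, where $\tau=\lceil2m\log_2q\rceil$.*

*Taking $m=\lceil\sqrt{\log_3T}\rceil$ and $q=3^m$ in (b) gives $d,p\le\exp(O(\sqrt{\log T}))$.*

The proof is in App. A. The idea is to write tokens as $m$ digits in base $q$ and set
$$\frac1{K_{xy}}=\prod_{j=1}^m\bigl(1+2L(x_j-y_j)^2\bigr). \tag{2}$$
Each factor has rank at most three, however large $q$ is, so the product has rank at most $3^m$. Its logarithm is a sum over digits and has rank at most $mq$. For example, (a) handles $160{,}000$ tokens in dimension $161$ at any length.

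### 4.2 $d=O(\log T)$: The width must grow with the sequence

Reciprocal read-outs may look like a special feature of this construction. In fact, every solution for long sequences contains them.

**Proposition 2 (Reciprocals are unavoidable).** *Let $R\ge2$ be an integer, and suppose `dot+sftm` solves the histogram task with $L\ge30pRT$. Then there are $T\times T$ matrices $\psi,\phi$, each row of which is an affine function of $e_y$, such that for all $x,y$,*
$$|K_{xy}\psi_{xy}-1|\le\frac{13}R,\qquad |K_{xy}\phi_{xy}-\mathbb 1[x=y]|\le\frac{13}R .$$
*In particular, $\psi$ and $\phi$ have rank at most $d+1$.*

We prove this in App. B by finding histograms around which no neuron switches. There the decision boundaries are linear, and correctness nearly determines them.

Thus $S$ has low rank, and so does a close entrywise approximation of $\exp(-S)$. This restricts the size of the alphabet.

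**Proposition 3 (Dimension lower bound).** *There is a constant $C$ such that every `dot+sftm` model that solves the histogram task satisfies*
$$\min\{T,L/p\}\le\exp\bigl(C\sqrt d\,\ln^2(d+2)\bigr).$$
*Consequently, as $N=\min\{T,L/p\}$ grows,*
$$d=\Omega\!\left(\frac{\log^2N}{(\log\log N)^4}\right).$$

The proof is in App. C. The matrix $\phi$ forces the scores to vary strongly inside every group of $d+2$ tokens. The matrix $\psi$ lets us find many groups between which the scores vary little. One direction from each group then gives more independent directions than $S$ can hold.

**Corollary 4 (Logarithmic dimension is insufficient).** *Fix $\eta\in(0,1)$. As $T\to\infty$, every solution with $d\le(\log T)^{2-\eta}$ has $p\ge L/T^{o(1)}$. In particular, for large $T$ there is no solution with*
$$d=\lceil\log_2(T+1)\rceil+2,\qquad p=T,\qquad L\ge T^{1+\eta}.$$

Indeed, the upper bound in Proposition 3 is then $T^{o(1)}<T$, so it must bound $L/p$.

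**Why a sharp softmax does not suffice.** Corollary 4 contradicts the `dot+sftm` case of Proposition 4.5 in Behrens et al. (2025). Their argument for that case proceeds by analogy with the BOS case, which our result does not affect. Without a BOS token, sharpening attention on equal tokens drives $z$ to $2e_x$ for every count. The count survives only in the terms that the analogy treats as noise.

**When an inventory is needed.** Our results also locate a regime in which their picture of one neuron per token is essentially correct. At $L=T$, logarithmic dimension forces $p\ge T^{1-o(1)}$. In dimension $\exp(O(\sqrt{\log T}))$, however, $T^{o(1)}$ neurons suffice.

### 4.3 Non-negative read-outs: The construction is nearly optimal

Call a model *cancellation-free* if its embeddings are entrywise non-negative and there are entrywise non-negative vectors $w_x$ with
$$\tfrac12\le K_{xy}\langle w_x,e_y\rangle\le2\quad\text{for all }x,y.$$
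By Proposition 2, affine read-outs with this property always exist for long sequences. The substantive restriction is on the signs.

**Proposition 5 (Cancellation-free counting).** *Let $d_+(T)$ be the least dimension in which cancellation-free models, of a width independent of $L$, solve the histogram task for every $L$. Then*
$$\exp\bigl(\Omega(\sqrt{\log T})\bigr)\le d_+(T)\le\exp\bigl(O(\sqrt{\log T\log\log T})\bigr).$$

We prove this in App. D.

## 5 Related Work

**Counting and Reference Tokens.** The closest work is Behrens et al. (2025), whose propositions are all constructions. Yehudai et al. (2024) also relate counting to dimension. Their lower bounds concern particular constructions, bounded Lipschitz constants, or finite precision on a different task. Barbero et al. (2024) observe that attention without positional information sees only token proportions. This prevents counting across lengths, but not at a fixed length. Shaffy et al. (2026) determine the weight norms needed to count over two symbols with a boundary token. Ran-Milo (2026) proves that a trigger-conditional task forces attention onto a sink token. We know of no earlier superlogarithmic dimension bound for the histogram task with unrestricted real weights.

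**Lower Bounds for One Layer.** The usual tools are communication complexity (Sanford et al., 2023) and VC dimension (Kozachinskiy, 2024). Those arguments are unaffected by prepending a fixed token, whereas Proposition 3 becomes false when one is prepended.

**Rectangles in Low-Rank Matrices.** Lovett (2014) showed that Boolean matrices of rank $d$ have monochromatic rectangles of density $\exp(-O(\sqrt d\log d))$. Hunter et al. (2024) give sharper bounds and treat integer entries. We adapt Rothvoß's (2014) rounding proof to positive matrices with unrestricted ratios between entries. Our clean-up step is a quantitative form of one by Gavinsky and Lovett (2014), and our recursion is modelled on Nisan and Wigderson (1995). The final step is the elliptical potential argument from linear bandits (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). Identity (1) is also the identity behind the harmonic mean estimator (Newton and Raftery, 1994).

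## 6 Discussion & Conclusion

**Limitations.** For general signs, a large gap remains between $(\log T)^{2-o(1)}$ and $\exp(O(\sqrt{\log T}))$. The lower bound is asymptotic, concerns correctness on all inputs, and says nothing when $p\ge L$. It therefore leaves open the case $p=T\ge L$ and does not conflict with the experiments of Behrens et al. We make no claim about what training finds.

**Summary.** Without a BOS token, a narrow softmax block can count long sequences only if its embeddings encode the reciprocals of its attention weights. For widths independent of the length, this raises the required dimension from a constant to a quantity that is superlogarithmic and subpolynomial in $T$.

**Future Directions.** Does the lower bound of Proposition 5 hold for arbitrary signs? Replacing $\sqrt s$ by a polylogarithm in the rectangle density of Lemma C.1 would give $d\ge\exp((\log T)^{\Omega(1)})$ for sufficiently long sequences. Applied to large multiples of Boolean matrices, it would also imply the log-rank conjecture. An argument that avoids rectangles may therefore be easier.

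# Appendices

## A Explicit Constructions for Reciprocal Counting

### A.1 (`dot+sftm`; $p=T$)

*Proof of Proposition 1(a).* Identify the tokens with distinct elements of $\{0,\dots,q-1\}^m$, and let $D_{xy}$ be the product in (2). Then
$$D_{xx}=1,\qquad D_{xy}\ge1+2L\quad(x\ne y). \tag{3}$$

**Embeddings and attention.** Let $e_y$ consist of the one-hot encodings of the $m$ digits, followed by the monomials $y^\nu=\prod_jy_j^{\nu_j}$ for $\nu\in\{0,1,2\}^m$, with $0^0=1$.

The function $-\ln D_{xy}$ is a sum of functions of $(x_j,y_j)$. It therefore equals $e_x^\top Qe_y$ for a matrix $Q$ supported on the one-hot coordinates. Setting $W_Q=\sqrt d\,Q$ and $W_K=I$ gives $K_{xy}=1/D_{xy}$. Since $D_{xy}$ has degree two in each $y_j$, there are also vectors $w_x$ with $D_{xy}=\langle w_x,e_y\rangle$.

**Hidden layer.** Consider a query $x$ with count $k$. By (1) and (3),
$$k\le Z<k+\tfrac12,\qquad \langle w_x,z\rangle=1+L/Z.$$
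For $x'\ne x$, positivity of $D$ gives $\langle w_{x'},z\rangle\ge D_{x'x}\ge1+2L$.

Give each token $x'$ the neuron $\mathrm{ReLU}(1+2L-\langle w_{x'},z\rangle)$. Only neuron $x$ is active, and the neurons sum to $2L-L/Z$. Hence $\gamma=L/Z$ is a fixed affine function of the hidden layer.

**Output layer.** As in Behrens et al. (2025), affine logits turn this scalar into a class. Set
$$f_c=\sum_{j=1}^{c-1}\Bigl(\frac L{j+3/4}-\gamma\Bigr).$$
The difference $f_{c+1}-f_c=L/(c+3/4)-L/Z$ is positive for $c<k$ and negative for $c\ge k$. So $f_k$ is the unique maximum. ∎

### A.2 (`dot+sftm`; $p=T^{o(1)}$)

*Proof of Proposition 1(b).* Expanding (2) in $x$ gives $D_{xy}=\sum_\nu x^\nu u_\nu(e_y)$ for linear forms $u_\nu$. Each $x^\nu$ is a non-negative integer below $q^{2m}$. Write it in binary as $\sum_{i=0}^{\tau-1}2^ig_{\nu i}(x)$, and append the bits $g_{\nu i}(y)$ to $e_y$. The scores are unchanged.

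The copies of the query receive total attention $k/Z>2/3$. The new coordinate $z_{\nu i}$ is therefore at least $5/3$ if $g_{\nu i}(x)=1$, and at most $1/3$ otherwise.

Choose $H$ with $H\ge\frac32|u_\nu(z)|$ for every $\nu$ and each of the finitely many inputs. Then
$$\mathrm{ReLU}\bigl(u_\nu(z)+H(z_{\nu i}-1)\bigr)-\mathrm{ReLU}\bigl(H(z_{\nu i}-1)\bigr)=g_{\nu i}(x)\,u_\nu(z).$$
Summing over $\nu$ and $i$ with weights $2^i$ gives $\sum_\nu x^\nu u_\nu(z)=1+L/Z$. This uses $2\tau3^m$ neurons, and the logits of App. A.1 complete the model. ∎

## B Extracting Reciprocals from an Arbitrary Solution

*Proof of Proposition 2.* Fix the query $x$ and define the linear space
$$\mathcal V=\{(K_{xy}\,a(e_y))_y:\ a\text{ is an affine function on }\mathbb R^d\}\subseteq\mathbb R^T.$$
Any affine function of $z$, multiplied by $Z$, has the form $\langle\omega,n\rangle$ with $\omega\in\mathcal V$. Let $\omega^i$ represent the pre-activation of neuron $i$ in this way. It suffices to find elements of $\mathcal V$ within $13/R$, in maximum norm, of the all-ones vector $\mathbf 1$ and of the coordinate vector $\mathbf 1_x$.

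**A histogram around which no neuron switches.** Let $M=\lfloor L/(6(T-1))\rfloor$. Then $M\ge5pR$ and $M\ge L/(12(T-1))$. Draw the counts $n_y$ for $y\ne x$ independently and uniformly from $\{M,\dots,2M-1\}$, and give the remaining positions to $x$.

A *move* replaces at most $R$ occurrences of one token $y\ne x$ by another token. It changes $\langle\omega^i,n\rangle$ by at most $2R\Delta_i$, where $\Delta_i=\max_y|\omega^i_y-\omega^i_x|$.

If $\Delta_i=0$, no move changes the sign of pre-activation $i$. Otherwise, write
$$\langle\omega^i,n\rangle=L\omega^i_x+\sum_{y\ne x}(\omega^i_y-\omega^i_x)n_y$$
and condition on all counts in the sum except one whose coefficient has absolute value $\Delta_i$. This gives
$$\Pr\bigl[|\langle\omega^i,n\rangle|\le2R\Delta_i\bigr]\le\frac{4R+1}M<\frac1p.$$
By a union bound, there is a histogram $n$ at which no single move changes the sign of any pre-activation.

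**The local decision boundary.** Let $k=n_x$, so $1\le k<L$. On $n$ and all histograms one move away, $Z(f_{k+1}-f_k)$ equals $\langle\omega,\cdot\rangle$ for a single $\omega\in\mathcal V$. Correctness gives three facts:

- At $n$, we have $\langle\omega,n\rangle=-g$ for some $g>0$.
- Replacing one $y\ne x$ by $x$ raises the count to $k+1$, so $\omega_x-\omega_y>g$.
- Moving $R$ occurrences between $y,y'\ne x$, in either direction, keeps the count at $k$. Hence $R|\omega_y-\omega_{y'}|<g$.

Let $\bar\omega=\sum_{y\ne x}n_y\omega_y/(L-k)$. Since $\omega_x-\bar\omega>g$, we may rescale $\omega$ and $g$ so that $\omega_x-\bar\omega=1$ and $0<g<1$. Then $-g=\langle\omega,n\rangle=k+L\bar\omega$. With $\theta=-\bar\omega$, we obtain
$$\omega=\mathbf 1_x-\theta\mathbf 1+\xi,\qquad \frac kL<\theta<\frac{k+1}L,\qquad \|\xi\|_\infty\le\frac1R.$$

**Combining two boundaries.** Repeat the argument with counts drawn from $\{4M,\dots,5M-1\}$. This still leaves $n_x\ge1$, and yields $k',\omega',\theta',\xi'$. We have $k-k'\ge(T-1)(2M+1)$, so
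$$\theta-\theta'>\frac{k-k'-1}L\ge\frac{2M(T-1)}L\ge\frac16.$$
Therefore $\Psi=(\omega'-\omega)/(\theta-\theta')\in\mathcal V$ is within $12/R$ of $\mathbf 1$. Since $0<\theta<1$, the vector $\omega+\theta\Psi\in\mathcal V$ is within $13/R$ of $\mathbf 1_x$. ∎

## C The Dimension Lower Bound

### C.1 Overview

We fix the following functions of $d$:
$$s=d+2,\qquad r=2^h\in[20d\ln s,\,40d\ln s)\text{ with }h\in\mathbb N,\qquad \delta=(rs)^{-2}.$$

A *contrast* is a quantity
$$[x,x';y,y']=S_{xy}-S_{xy'}-S_{x'y}+S_{x'y'}.$$
Contrasts are unchanged by adding constants to rows or columns of $S$. Let $\mathrm{con}(X,Y)$ be the largest absolute contrast with $x,x'\in X$ and $y,y'\in Y$.

Call $S$ *$(\rho,\kappa)$-flattenable* if the following holds for all token sets $X,Y$ of equal size $N\ge1$. There are sets $A\subseteq X$ and $B\subseteq Y$, each of size at least $\rho N$, and real numbers $\alpha_x,\beta_y$, such that
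$$|S_{xy}-\alpha_x-\beta_y|\le\kappa$$
on $A\times B$, apart from at most $\delta|A||B|$ *exceptional* pairs.

We use three standard facts.

- **Scaling** (Sinkhorn, 1964). A square matrix with positive entries can be made doubly stochastic by multiplying its rows and columns by positive numbers.
- **Sheppard's formula.** If unit vectors $u,v$ have inner product $c$ and $g$ is a standard Gaussian vector, then $\Pr[\langle g,u\rangle\ge0,\langle g,v\rangle\ge0]=\frac14(1+\frac2\pi\arcsin c)$.
- **Spanners.** A finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. A basis of maximal volume has this property by Cramer's rule.

### C.2 Small contrasts between groups

**Lemma C.1.** *Suppose $\psi$ has rank at most $s$ and $\frac12\le K_{xy}\psi_{xy}\le2$ for all $x,y$. Then $S$ is $(4^{-t},\ln(12\sqrt s))$-flattenable, where $t=\lceil6\sqrt s\ln(4/\delta)\rceil$.*

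*Proof.* Apply Sinkhorn's theorem to the entrywise square of $\psi|_{X\times Y}$. This rescales $\psi|_{X\times Y}$ to a positive matrix $F$ whose rows and columns are unit vectors.

Let $u_x$ be the rows of $F$, let $P$ be the orthogonal projection onto their span, and set $v_y=P\mathbf 1_y/\sqrt{P_{yy}}$. This is a well-defined unit vector, because $\langle u_x,P\mathbf 1_y\rangle=F_{xy}>0$. The inner products
$$c_{xy}=\langle u_x,v_y\rangle=F_{xy}/\sqrt{P_{yy}}\in(0,1]$$
satisfy, by Cauchy–Schwarz,
$$\frac1{N^2}\sum_{x,y}c_{xy}^2=\frac1{N^2}\sum_y\frac1{P_{yy}}\ge\frac1{\operatorname{tr}P}\ge\frac1s. \tag{4}$$

We can write $c_{xy}=\exp(\alpha_x+\beta_y)\psi_{xy}$. Call a pair exceptional if $c_{xy}<1/(6\sqrt s)$. Every other pair satisfies
$$|S_{xy}-\alpha_x-\beta_y|=|\ln(K_{xy}\psi_{xy})-\ln c_{xy}|\le\ln(12\sqrt s).$$

Draw $t$ independent standard Gaussian vectors. Let $A$ contain those $x$ for which $u_x$ has non-negative inner product with all of them, and define $B$ likewise from the $v_y$. For $c\in[0,1]$,
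$$\exp(c/3)\le1+\tfrac2\pi c\le1+\tfrac2\pi\arcsin c\le1+c\le\exp(c).$$
Sheppard's formula therefore gives
$$4^{-t}\exp(tc_{xy}/3)\le\Pr[(x,y)\in A\times B]\le4^{-t}\exp(tc_{xy}).$$

Put $E=\exp(t/(6\sqrt s))\ge4/\delta$. The function $u\mapsto\cosh\sqrt u$ is convex and increasing, and $\exp\ge\cosh$ on $[0,\infty)$. By Jensen's inequality and (4),
$$\mathbb E\,|A||B|\ge4^{-t}N^2\cosh\frac t{3\sqrt s}\ge4^{-t}N^2\frac{E^2}2.$$
The number $J$ of exceptional pairs in $A\times B$ has $\mathbb EJ\le4^{-t}N^2E$. Hence
$$\mathbb E\bigl[|A||B|-J/\delta\bigr]\ge4^{-t}N^2\bigl(E^2/2-E/\delta\bigr)\ge4^{-t}N^2.$$
Some outcome thus has $J\le\delta|A||B|$ and $|A||B|\ge4^{-t}N^2$. Since $|A|,|B|\le N$, both sets have size at least $4^{-t}N$. ∎

A *chain* is a sequence of disjoint sets $U_1,U_2,\dots$, each of $s$ tokens, such that for $i<j$,
$$\mathrm{con}(U_i,U_j)\le4\kappa,\qquad \mathrm{con}(U_j,U_i)\le4s\kappa.$$

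**Lemma C.2.** *Suppose $S$ is $(\rho,\kappa)$-flattenable. For $0\le j\le h$, every set of at least $N_j=s(12/\rho^2)^j$ tokens contains a chain of length $2^j$.*

*Proof.* The case $j=0$ is immediate. For the induction step, take $N\ge N_j$ tokens and choose disjoint subsets $X,Y$ of size $\lfloor N/2\rfloor\ge N/3$.

**From $Y$ to $X$.** Apply flattenability with rows $Y$ and columns $X$. This gives a rectangle on which the shifted scores form a matrix of rank at most $d+2=s$. Keep the rows in which at most a $2\delta$ fraction of the entries is exceptional. By Markov's inequality, at least half of the rows remain.

Choose a spanner of these rows, and delete each column in which a spanner row has an exceptional entry. This deletes at most a fraction $2\delta s\le1/2$ of the columns. Each remaining entry is a combination of at most $s$ non-exceptional entries, with coefficients in $[-1,1]$. Its absolute value is therefore at most $s\kappa$.

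After trimming the larger side, we have $Y_1\subseteq Y$ and $X_1\subseteq X$ with
$$|X_1|=|Y_1|\ge\rho N/6,\qquad \mathrm{con}(Y_1,X_1)\le4s\kappa.$$

**From $X$ to $Y$.** Apply flattenability with rows $X_1$ and columns $Y_1$. The resulting sets $A,B$ have size at least $\rho^2N/6\ge2N_{j-1}$.

By induction, we can remove disjoint chains of length $2^{j-1}$ from $A$ until fewer than $N_{j-1}\le|A|/2$ tokens remain. Each chain uses at most $rs/2$ tokens, so we obtain more than $|A|/(rs)$ chains. In the same way we obtain more than $|B|/(rs)$ chains in $B$.

Pairs of chains, one from each side, define more than $\delta|A||B|$ disjoint subrectangles of $A\times B$. One of these has no exceptional pair, so its contrasts are at most $4\kappa$ in absolute value. Concatenating its two chains, with the one from $A$ first, gives a chain of length $2^j$. ∎

### C.3 Large contrasts within groups

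**Lemma C.3.** *Suppose $S$ is $(\rho,\kappa)$-flattenable with $\kappa>0$, and $T\ge s(12/\rho^2)^h$. If $\phi$ has rank at most $d+1$ and $|K_{xy}\phi_{xy}-\mathbb 1[x=y]|\le\varepsilon$ for all $x,y$, then*
$$s\varepsilon\exp(8\kappa\sqrt r)\ge1.$$

*Proof.* Put $\Lambda=4\kappa\sqrt r$, and suppose that $s\varepsilon\exp(2\Lambda)<1$.

**Every set $U$ of $s$ tokens has $\mathrm{con}(U,U)>\Lambda$.** Otherwise, fix $o\in U$ and consider the $s\times s$ matrix with entries
$$K_{xy}\phi_{xy}\exp(-[x,o;y,o])=\phi_{xy}\exp(S_{xo}+S_{oy}-S_{oo}).$$
The right side shows that its rank is at most $d+1=s-1$. The left side shows that its diagonal entries are at least $(1-\varepsilon)\exp(-\Lambda)$, and its other entries are at most $\varepsilon\exp(\Lambda)$ in absolute value. It is therefore strictly diagonally dominant and invertible, a contradiction.

**One direction per group.** Lemma C.2 gives a chain $U_1,\dots,U_r$. In each $U_i$, choose $x_i,x_i',y_i,y_i'$ with absolute contrast greater than $\Lambda$, and define
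$$G_{ij}=\frac{[x_i,x_i';y_j,y_j']}{[x_i,x_i';y_i,y_i']}.$$
This matrix arises from $S$ by multiplication on the left and right, so its rank is at most $d$. It has unit diagonal, it satisfies $|G_{ij}|\le r^{-1/2}$ for $i<j$, and all its entries have absolute value at most $s$. Using a spanner of its rows, write $G_{ij}=\langle u_i,v_j\rangle$ with $u_i\in[-1,1]^d$ and $v_j\in[-s,s]^d$.

**A determinant that grows too fast.** Let $\lambda=1/(ds^2)$ and $V_j=\lambda I+\sum_{i<j}u_iu_i^\top$. Then
$$v_j^\top V_jv_j=\lambda\|v_j\|^2+\sum_{i<j}G_{ij}^2\le2.$$
Since $\langle u_j,v_j\rangle=1$, Cauchy–Schwarz gives $u_j^\top V_j^{-1}u_j\ge1/2$. Therefore
$$\det V_{j+1}=(1+u_j^\top V_j^{-1}u_j)\det V_j\ge\tfrac32\det V_j.$$
We have $\det V_1=\lambda^d$, and Hadamard's inequality gives $\det V_{r+1}\le(\lambda+r)^d$. As $s\ge3$, it follows that
$$(3/2)^r\le(1+rds^2)^d\le(40s^4\ln s)^d<s^{8d}.$$
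This contradicts $r\ge20d\ln s$, because $20\ln(3/2)>8$. ∎

### C.4 Completing the bound

*Proof of Proposition 3.* Take $t$, $\rho=4^{-t}$ and $\kappa=\ln(12\sqrt s)$ as in Lemma C.1. Set
$$T_0=\lceil s(12/\rho^2)^h\rceil,\qquad R=\lceil14s\exp(8\kappa\sqrt r)\rceil.$$

Suppose that $\min\{T,L/p\}\ge30RT_0$. Restricted to any $T_0$ tokens, the model still solves the task. Proposition 2 then supplies $\psi$ and $\phi$ with error $\varepsilon=13/R\le1/2$. By Lemma C.1, the restricted score matrix is $(\rho,\kappa)$-flattenable. But $s\varepsilon\exp(8\kappa\sqrt r)\le13/14$, which contradicts Lemma C.3.

Hence $\min\{T,L/p\}<30RT_0$. Finally, $h=O(\ln s)$ and $t=O(\sqrt s\ln s)$, so
$$\ln T_0=O(\sqrt s\ln^2s),\qquad \ln R=O(\sqrt s\ln^{3/2}s).$$
Since $s\le3d$, this proves the first claim.

For the second claim, we may assume $d\le\ln^2N$. Then $\ln(d+2)=O(\ln\ln N)$, and rearranging the first claim gives the bound. ∎

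## D Cancellation-Free Circuits

*Proof of Proposition 5.*

**Upper bound.** Write each token as $m$ blocks of $\tau$ bits, and set
$$D_{xy}=\prod_{j=1}^m\bigl(1+2L\operatorname{Ham}(x_j,y_j)\bigr),$$
where $\operatorname{Ham}$ is Hamming distance. This matrix satisfies (3). For fixed $x$, factor $j$ is a non-negative combination of the $2\tau+1$ features $1$, $y_{ji}$ and $1-y_{ji}$.

Let $e_y$ contain the one-hot encodings of the blocks and all products of one feature per block. Then $e_y\ge0$, the function $-\ln D_{xy}$ is bilinear in the embeddings, and $D_{xy}=\langle w_x,e_y\rangle$ with $w_x\ge0$. The argument of App. A.1 gives a cancellation-free solution with $p=T$ and
$$d=m2^\tau+(2\tau+1)^m.$$
Choosing $\tau=\lceil\sqrt{\log_2T\,\log_2\log_2T}\rceil$ and $m=\lceil(\log_2T)/\tau\rceil$ gives the stated bound.

**Lower bound.** The positive matrix $\psi_{xy}=\langle w_x,e_y\rangle$ is a sum of $d$ non-negative matrices of rank at most one. Given $X,Y$ of size $N$, use Sinkhorn's theorem to rescale $\psi|_{X\times Y}$ to a matrix $F_{xy}=\exp(\alpha_x+\beta_y)\psi_{xy}$ whose row and column averages are all $1$.

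One of the rescaled summands has average $\mu\ge1/d$. Write it as $\mu u_xv_y$, where $u$ and $v$ are non-negative with average $1$. Comparing row averages gives $\mu u_x\le1$, so $u_x\le d$. Hence $A=\{x:u_x\ge1/2\}$ has size at least $N/(2d)$. The same holds for $B=\{y:v_y\ge1/2\}$.

On $A\times B$, the entries of $F$ are at least $1/(4d)$, and their average is at most $4d^2$. By Markov's inequality, all but a $\delta$ fraction are at most $4d^2/\delta$. Since $S_{xy}-\alpha_x-\beta_y=\ln(K_{xy}\psi_{xy})-\ln F_{xy}$, the matrix $S$ is $(\rho,\kappa)$-flattenable with
$$\rho=\frac1{2d},\qquad \kappa=\ln\frac{8d^2}\delta.$$

These parameters depend only on $d$. As $L\to\infty$ with $T$ and $p$ fixed, Proposition 2 supplies matrices $\phi$ whose error tends to zero. Lemma C.3 therefore forces
$$T<s(48d^2)^h=\exp\bigl(O(\ln^2(d+2))\bigr),$$
which gives $d\ge\exp(\Omega(\sqrt{\log T}))$. ∎
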